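\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{mathrsfs,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathscr{S}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Es}{E_{\star,N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Net}{\mathcal{N}}

\begin{document}

\title[A short proof of the multi-species TAP representation]{A short proof of the TAP representation for multi-species spherical spin glasses}
\author{Claude}
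\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Subag's generalized TAP representation for the multi-species spherical mixed $p$-spin models. We show that at any overlap vector with entries in $[0,1)$, the difference between the two sides of the representation is asymptotically the cost per replica of sampling many replicas with that overlap. A qualitative form of disorder chaos replaces the superconcentration and small deviation estimates of the original proof. Under the same convergence assumption as Subag, we also recover the Onsager correction at maximal multi-samplable overlaps, using the Gaussian logarithmic Sobolev inequality instead of a cavity computation.
\end{abstract}

\maketitle

\section{Introduction}

Multi-species spin glasses extend the Sherrington--Kirkpatrick model \cite{SK} by sorting the spins into finitely many classes and letting the variance of a coupling depend on the classes it connects, see \cite{BCMT,Panchenko}. For spherical models of this kind, Subag \cite{TAPI} expressed the free energy through a ground state energy at smaller radii and the free energy of an auxiliary model. Our purpose is to give a short proof of his result. We start with the model.

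Let $\Sp$ be a finite set. For each $N$, let $(I_s)_{s\in\Sp}$ be a partition of $\{1,\ldots,N\}$ whose block sizes $N_s=|I_s|$ satisfy $N_s/N\to\lambda_s>0$. The overlap of $x,y\in\R^N$ is the vector
\[
R(x,y)=\big(R_s(x,y)\big)_{s\in\Sp},\qquad R_s(x,y)=\frac1{N_s}\sum_{i\in I_s}x_iy_i .
\]
Operations on $\R^\Sp$ are performed entrywise, and a number stands for the corresponding constant vector. Set $S_N(q)=\{x\in\R^N:R(x,x)=q\}$. The \emph{configuration space} is the product of spheres $S_N=S_N(1)$, and $\mu$ denotes the product of their uniform probability measures.

A \emph{mixture} is a power series
\[
\xi(x)=\sum_{p\in\mathbb{Z}_+^\Sp:\,|p|\geq1}\Delta_p^2\prod_{s\in\Sp}x(s)^{p(s)},\qquad |p|=\sum_{s\in\Sp}p(s),
\]
that converges at $x=1+\epsilon$ for some $\epsilon>0$. Its \emph{Hamiltonian} is
\begin{equation}\label{eq:H}
H_N(x)=\sqrt N\sum_{k\geq1}\sum_{i_1,\ldots,i_k=1}^N\Delta_{i_1,\ldots,i_k}J_{i_1,\ldots,i_k}x_{i_1}\cdots x_{i_k}.
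\end{equation}
The couplings $J=(J_{i_1,\ldots,i_k})$ are independent standard Gaussians, and
$\Delta_{i_1,\ldots,i_k}^2=\frac{\Delta_p^2}{k!}\prod_s p(s)!\,N_s^{-p(s)}$, where $p(s)$ counts the indices $i_j$ that lie in $I_s$. On the convex hull $B_N$ of $S_N$ this gives
\begin{equation}\label{eq:cov}
\E H_N(x)H_N(y)=N\xi(R(x,y)).
\end{equation}
The partition function, free energy, Gibbs measure and ground state energies are
\[
Z_N=\int_{S_N}e^{H_N}d\mu,\quad F_N=\frac1N\log Z_N,\quad dG_N=\frac{e^{H_N}}{Z_N}d\mu,\quad \Es(q)=\frac1N\max_{S_N(q)}H_N .
\]

The approach of Thouless, Anderson and Palmer \cite{TAP} describes $F_N$ as the energy at a magnetization vector plus a deterministic correction. Its generalized form was developed by Subag for one spherical species \cite{Landscapes}, by Chen, Panchenko and Subag for Ising spins \cite{CPS}, and in \cite{TAPI} for the present models; see also the survey \cite{Survey}. The overlaps at which it applies are the following.

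\begin{defn}\label{def:ms}
A vector $q\in[0,1)^\Sp$ is \emph{multi-samplable} if, for all $n\geq1$ and $\epsilon>0$,
\begin{equation}\label{eq:ms}
\lim_{N\to\infty}\frac1N\log\E G_N^{\otimes n}\Big\{|R_s(\bs^i,\bs^j)-q(s)|<\epsilon\text{ for all }i<j\leq n,\ s\in\Sp\Big\}=0 .
\end{equation}
It is \emph{maximal} if, in addition, no other multi-samplable vector dominates it entrywise.
\end{defn}

For $q\in[0,1)^\Sp$, deleting the affine part of $x\mapsto\xi(q+(1-q)x)$ leaves a mixture without linear terms,
\begin{equation}\label{eq:xiq}
\xi_q(x)=\xi(q+(1-q)x)-\xi(q)-\sum_{s\in\Sp}(1-q(s))\,\partial_s\xi(q)\,x(s).
\end{equation}
Write $H_N^q$, $G_N^q$ and $F_N(q)$ for its Hamiltonian, Gibbs measure and free energy. Finally, put
\[
V(q)=\frac12\sum_{s\in\Sp}\lambda_s\log(1-q(s)),\qquad
\D_N(q)=\E F_N-\Big(\E\Es(q)+V(q)+\E F_N(q)\Big).
\]
The main theorem of \cite{TAPI} reads as follows.

\begin{thm}[Generalized TAP representation]\label{thm:TAP}
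For every mixture and every $q\in[0,1)^\Sp$,
\[
\E F_N\geq\E\Es(q)+V(q)+\E F_N(q)+o(1)\qquad\text{as }N\to\infty.
\]
Equality holds, that is $\D_N(q)\to0$, if and only if $q$ is multi-samplable.
\end{thm}

We also reprove the second theorem of \cite{TAPI}, together with the replica symmetry statement that accompanies it there.

\begin{thm}[Onsager correction]\label{thm:Onsager}
Assume that $\D_N(r)$ converges as $N\to\infty$ for each $r\in[0,1)^\Sp$. If $q$ is a maximal multi-samplable vector, then
\begin{equation}\label{eq:Onsager}
\E F_N(q)=\tfrac12\xi_q(1)+o(1),
\end{equation}
and for all $s\in\Sp$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:RS}
\limsup_{N\to\infty}\frac1N\log\E\sup_{\bp\in S_N}G_N^q\big\{|R_s(\bs,\bp)|\geq\theta\big\}<0 .
\end{equation}
\end{thm}

Theorem \ref{thm:TAP} contains the assertion that $0$ is multi-samplable when $\xi$ has no linear terms, and this is the most technical part of its proof in \cite{TAPI}. There, Hermite coefficients of order growing with $N$ are estimated to show that $F_N$ is superconcentrated. The inequality of Paouris and Valettas \cite{PV} turns this into a superexponential lower tail bound, which is applied to lower-dimensional models in a union bound over orthogonal frames. We avoid these steps by sampling each replica from its own small perturbation of $H_N$. The replicas are then nearly orthogonal by disorder chaos, and undoing the perturbations costs little on the exponential scale. Since no rate is needed, Hermite coefficients of fixed order suffice.

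The rest of Theorem \ref{thm:TAP} comes from one two-sided estimate on the probability in \eqref{eq:ms}. It involves only the bands centered at the points of a finite net, so we need no continuity of band free energies in the center. For Theorem \ref{thm:Onsager}, one application of the logarithmic Sobolev inequality takes the place of the cavity computation of \cite{TAPI}.

Several of the ideas we use are due to others. From \cite{Landscapes,TAPI} we take the centering of bands at the barycenter of the replicas, and the observation that many orthogonal replicas cancel the linear term and reduce the fluctuations enough for a union bound. The nesting of overlaps and the use of Ramsey's theorem for Theorem \ref{thm:Onsager} also follow \cite{TAPI}. Disorder chaos at zero field, and its use to produce nearly orthogonal configurations of high energy, go back to Chatterjee \cite{Chaos}; see also \cite{CHL,Eldan}, and \cite{CKS} for proofs of chaos by Hermite expansion. Our coefficient bound is a fixed-order version of the computation in \cite[Chapter 6]{ChatterjeeBook} and \cite{TAPI}, applied to two-point correlations rather than to the free energy.

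We close with related work that our proofs do not rely on. For one species, Huang and Sellke \cite{HS} construct orthogonal replicas in their proof of the lower bound in the Parisi formula, using truncated second moments and interpolation bounds. The limit of $\E F_N$ for several species was found by Bates and Sohn \cite{BS} for convex $\xi$. Subag \cite{TAPII} used Theorems \ref{thm:TAP} and \ref{thm:Onsager} to compute it for the pure models, assuming convergence. Recently Chen and Mourrat \cite{CM} identified the limit without convexity, for everywhere convergent $\xi$, which makes that computation unconditional.

Section \ref{sec:outline} states the intermediate results and collects standard tools. Orthogonal replicas are constructed in Section \ref{sec:orth}, and the two-sided estimate is proved in Section \ref{sec:cost}. Theorems \ref{thm:TAP} and \ref{thm:Onsager} are deduced in Section \ref{sec:main}.

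\section{Additional results and outline of the proofs}\label{sec:outline}

From now on we omit the subscript $N$ from $H$, $G$ and $Z$, and write $\langle\cdot\rangle$ for the average over independent samples $\bs^1,\bs^2,\ldots$ from $G$. For $r\in\R^\Sp$ and $x\in\R^N$, let $|r|=\max_s|r(s)|$, and let $rx\in\R^N$ be obtained by multiplying the coordinates of $x$ in $I_s$ by $r(s)$. Distances in $\R^N$ are measured in the norm $\|x\|=|R(x,x)|^{1/2}$. Its unit ball is $B_N$, and $|R(x,y)|\leq\|x\|\|y\|$. Euclidean norms are denoted by $\|\cdot\|_2$.

For $q\in[-1,1]^\Sp$, define
\[
Q_n(q)=\Big\{(\bs^i)_{i\leq n}\in S_N^n:\ |R(\bs^i,\bs^j)-q|<\tfrac1n\text{ for all }i<j\Big\},
\]
and define the \emph{cost} of this event per replica,
\[
\I_N(q,n)=-\frac1{nN}\E\log G^{\otimes n}(Q_n(q))\geq0 .
\]
All the assertions of Theorem \ref{thm:TAP} will be read off from the next result.

\begin{thm}[Cost of an overlap]\label{thm:cost}
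For every mixture and every $q\in[0,1)^\Sp$ there is a constant $C$ such that, for all large enough $n$,
\[
\limsup_{N\to\infty}\big|\I_N(q,n)-\D_N(q)\big|\leq C\sqrt{\frac{\log n}{n}}.
\]
\end{thm}

To see why this holds, note that the tuples in $Q_n(q)$ have the form $\bs^i\approx m+\sqrt{1-q}\,\bt^i$, where $m\in S_N(q)$ and the $\bt^i$ are nearly orthogonal. For fixed $m$, the volume of the band around $m$ gives $V(q)$, and integrating over the $\bt^i$ gives the free energy of $\xi_q$ with orthogonal replicas. The latter fluctuates so little that the best $m$ is essentially the maximizer of $H$, which gives $\Es(q)$. The following proposition removes the orthogonality constraint.

\begin{prop}[Orthogonal replicas]\label{prop:orth}
Suppose that $\xi$ has no linear terms. For all $n\geq1$ and $\epsilon>0$, and any non-random choice of $\bs^0\in S_N$,
\[
\lim_{N\to\infty}\frac1N\E\log G^{\otimes n}\big\{|R(\bs^i,\bs^j)|<\epsilon\text{ for all }0\leq i<j\leq n\big\}=0 .
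\]
\end{prop}

We will use four standard facts.

\emph{Symmetry.} By \eqref{eq:cov}, the law of $H$ is invariant under separate rotations of the species. Hence $\E[e^{H(\bs)}/Z]=1$ for every $\bs\in S_N$, and $\E G=\mu$. Moreover, if $\be\in S_N$ is fixed and $\bs\sim\mu$, the overlaps $R_s(\bs,\be)$ are independent, with densities
\begin{equation}\label{eq:density}
c_{N_s}(1-a^2)^{(N_s-3)/2},\qquad a\in(-1,1),\qquad c_{N_s}\sim\sqrt{N_s/2\pi}.
\end{equation}
In particular, $\int|R(\bs,\be)|^{2k}d\mu(\bs)=O(N^{-k})$ for each fixed $k$.

\emph{Nets.} By comparing volumes, for $\delta\in(0,1]$ any subset of $B_N$ contains a $\delta$-net of itself with at most $(3/\delta)^N$ points.

\emph{Lipschitz continuity.} There is a random variable $L$, with $\E L$ bounded uniformly in $N$, such that
\begin{equation}\label{eq:Lip}
|u\cdot\nabla H(x)|\leq NL\|u\|\qquad\text{for all }x\in B_N,\ u\in\R^N.
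\end{equation}
In particular $\sup_{B_N}|H|\leq NL$. If only the terms of degree $k>d$ are kept in \eqref{eq:H}, the corresponding $\E L$ tends to $0$ as $d\to\infty$, uniformly in $N$. Both claims are proved in the Appendix. The second allows us to approximate $H$ by polynomials, which involve finitely many couplings.

\emph{Concentration.} An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{t(f-\E f)}\leq e^{t^2\ell^2/2}$ for all $t\in\R$ \cite[Theorem 5.5]{BLM}. Thus, for such functions $f,f_1,\ldots,f_M$ and $u>0$,
\begin{equation}\label{eq:conc}
\Prob(f\geq\E f+u)\leq e^{-u^2/2\ell^2},\qquad\E\max_{j\leq M}|f_j-\E f_j|\leq\ell\sqrt{2\log(2M)}.
\end{equation}
If a field $Y$ is linear in $J$ and has variance at most $\ell^2$ at each point, then $\log\int e^Y$ is $\ell$-Lipschitz in $J$, by Cauchy--Schwarz. For the fields used below, the resulting bounds extend to infinitely many couplings by polynomial approximation.

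Concentration lets us exchange the logarithm and the expectation in \eqref{eq:ms}.

\begin{lem}\label{lem:aq}
Let $A\subset S_N^n$ be a non-random set of positive measure, and let $y=-\frac1N\E\log G^{\otimes n}(A)$. For some $c>0$ depending only on $n$ and $\xi$,
\[
e^{-Ny}\leq\E G^{\otimes n}(A)\leq e^{-Ny/2}+e^{-cNy^2}.
\]
\end{lem}

\begin{proof}
The lower bound is Jensen's inequality. The function $\log G^{\otimes n}(A)=\log\int_Ae^{\sum_iH(\bs^i)}d\mu^{\otimes n}-n\log Z$ is nonpositive and $2n\sqrt{N\xi(1)}$-Lipschitz. By \eqref{eq:conc}, it exceeds $-Ny/2$ with probability at most $e^{-cNy^2}$.
\end{proof}

\section{Orthogonal replicas: proof of Proposition \ref{prop:orth}}\label{sec:orth}

If two Hamiltonians differ by at most $M$ on $S_N$, the ratio of their Gibbs densities lies in $[e^{-2M},e^{2M}]$. Truncating $H$ at degree $d$ therefore changes the quantity in the proposition by an amount that vanishes as $d\to\infty$, uniformly in $N$. So we may assume that $\xi$ is a polynomial. Then $J$ is a finite-dimensional standard Gaussian vector, and
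\begin{equation}\label{eq:phi}
H(\bs)=J\cdot\varphi(\bs),\qquad\varphi(\bs)\cdot\varphi(\bs')=N\xi(R(\bs,\bs')),
\end{equation}
for a non-random map $\varphi$.

\begin{lem}[Disorder chaos]\label{lem:chaos}
Let $\xi$ be a polynomial mixture without linear terms and fix $t\in[0,1)$. Let $J,J'$ be jointly Gaussian copies of the couplings with cross-covariance $t\,\mathrm{Id}$. Given $J,J'$, sample $\bs$ and $\bs'$ independently from the respective Gibbs measures. Then $\E R_s(\bs,\bs')^2\to0$ for each $s\in\Sp$.
\end{lem}

\begin{proof}
Let $\psi(\bs)=(\sigma_i\sigma_j/N_s)_{i,j\in I_s}$, so that $\psi(\bs)\cdot\psi(\bs')=R_s(\bs,\bs')^2$. The function $u(J)=\langle\psi(\bs^1)\rangle$ has bounded derivatives of all orders. Expanding it in Hermite polynomials gives
\[
\E R_s(\bs,\bs')^2=\E\,u(J)\cdot u(J')=\sum_{k\geq0}\alpha_kt^k,\qquad\alpha_k=\frac1{k!}\big\|\E\nabla^ku(J)\big\|_2^2 .
\]
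Since $\sum_k\alpha_k=\E\|u(J)\|_2^2\leq1$, it suffices by dominated convergence to show that $\alpha_k\to0$ for each fixed $k$.

For a tensor-valued function $f$ of $j$ replicas, differentiation in $J$ gives
\[
\nabla\langle f\rangle=\big\langle f\otimes\big(\varphi(\bs^1)+\cdots+\varphi(\bs^j)-j\varphi(\bs^{j+1})\big)\big\rangle .
\]
So $\E\nabla^ku$ is a linear combination, with coefficients independent of $N$, of the tensors
\[
T=\E\big\langle\psi(\bs^1)\otimes\varphi(\bs^{l_1})\otimes\cdots\otimes\varphi(\bs^{l_k})\big\rangle,\qquad l_1,\ldots,l_k\leq k+1 .
\]
Let $(\hat\bs^l)$ be replicas sampled using an independent copy of $H$. By symmetry, each pair $(\bs^l,\hat\bs^l)$ has law $\mu\otimes\mu$. As $\xi$ has no linear terms, $|\xi(r)|\leq\xi(1)|r|^2$ for $|r|\leq1$. Hence, by H\"older's inequality and \eqref{eq:density},
\[
\|T\|_2^2=\E\Big[R_s(\bs^1,\hat\bs^1)^2\prod_{j=1}^kN\xi\big(R(\bs^{l_j},\hat\bs^{l_j})\big)\Big]
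\leq(N\xi(1))^k\int|R|^{2k+2}d\mu^{\otimes2}=O(1/N).\qedhere
\]
\end{proof}

Let $A$ be the event in the proposition and fix $t\in(0,1)$. With $\tilde H^1,\ldots,\tilde H^n$ independent copies of $H$, let $G^i$ be the Gibbs measure of
\[
H^i=\sqrt t\,H+\sqrt{1-t}\,\tilde H^i,
\]
and set $\nu=G^1\otimes\cdots\otimes G^n$. Each $H^i$ is distributed as $H$, and any two have correlation $t$. Lemma \ref{lem:chaos} controls the overlaps $R(\bs^i,\bs^j)$ with $1\leq i<j$, and the identity $\E G^j=\mu$ controls those with $i=0$. Thus $\E\nu(A)\to1$.

Comparing densities,
\[
G^{\otimes n}(A)\geq e^{-2M}\nu(A),\qquad M=\sum_{i\leq n}\sup_{S_N}|H-H^i| .
\]
By \eqref{eq:Lip}, $\E M\leq CnN\sqrt{1-t}$ with $C>0$ depending only on $\xi$. So $M\leq2CnN\sqrt{1-t}$ with probability at least $\frac12$, and
\[
\E G^{\otimes n}(A)\geq\big(\tfrac12-o(1)\big)\exp\big(-4CnN\sqrt{1-t}\big).
\]
Since $t$ can be arbitrarily close to $1$, we get $\frac1N\log\E G^{\otimes n}(A)\to0$. The upper bound in Lemma \ref{lem:aq} then forces $\frac1N\E\log G^{\otimes n}(A)\to0$.\qed

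\section{The cost of an overlap: proof of Theorem \ref{thm:cost}}\label{sec:cost}

Throughout this section $n$ is large, and $N$ is large given $n$. Constants in $O(\cdot)$ are non-random and do not depend on $n$, $N$ or any point of $S_N$. By $o(1)$ we denote terms bounded by a non-random sequence that vanishes as $N\to\infty$ with $n$ fixed. For $A\subset S_N^n$, set
\begin{equation}\label{eq:Phi}
\Phi(A)=\frac1{nN}\log\int_Ae^{\sum_{i\leq n}H(\bs^i)}d\mu^{\otimes n}=F_N+\frac1{nN}\log G^{\otimes n}(A).
\end{equation}

\subsection{Covering by bands}

For $\be\in S_N$, the set $\be^\perp=\{\bt\in S_N:R(\bt,\be)=0\}$ is a product of spheres. Let $\mu_\be$ be its uniform probability measure. Any $\bs\in S_N$ with $|R(\bs,\be)|<1$ has polar coordinates $(a,\bt)$ defined by
\[
\bs=a\be+\sqrt{1-a^2}\,\bt,\qquad a=R(\bs,\be),\quad\bt\in\be^\perp .
\]
Under $\mu$ they are independent and $\bt\sim\mu_\be$. In these coordinates,
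\begin{equation}\label{eq:polar}
R(\bs^i,\bs^j)=a^ia^j+\sqrt{1-(a^i)^2}\sqrt{1-(a^j)^2}\,R(\bt^i,\bt^j).
\end{equation}
For small $\delta>0$, define
\begin{align*}
U_\be(\delta)&=\big\{(\bt^i)_{i\leq n}\in(\be^\perp)^n:\ |R(\bt^i,\bt^j)|<\delta\text{ for all }i<j\big\},\\
A_\be(q,\delta)&=\big\{(\bs^i)_{i\leq n}\in S_N^n:\ |a^i-\sqrt q|<\delta\text{ for all }i,\ (\bt^i)_{i\leq n}\in U_\be(\delta)\big\}.
\end{align*}
Fix a $\frac1n$-net $\Net\subset S_N$ with at most $(3n)^N$ points.

\begin{lem}\label{lem:cover}
For a constant $K$ depending only on $q$,
\[
\bigcup_{\be\in\Net}A_\be\big(q,\tfrac1{3n}\big)\subset Q_n(q)\subset\bigcup_{\be\in\Net}A_\be\big(q,\tfrac Kn\big).
\]
\end{lem}

\begin{proof}
By \eqref{eq:polar}, $|R(\bs^i,\bs^j)-q|<3\delta$ on $A_\be(q,\delta)$ for $i<j$, which gives the first inclusion. For the second, take $(\bs^i)\in Q_n(q)$. Its barycenter $\bar\bs=\frac1n\sum_i\bs^i$ satisfies
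\begin{equation}\label{eq:bary}
R(\bs^i,\bar\bs)=q+O(1/n),\qquad R(\bar\bs,\bar\bs)=q+O(1/n).
\end{equation}
Define $\be\in S_N$ block by block. If $q(s)>0$, let it equal $\bar\bs/\sqrt{R_s(\bar\bs,\bar\bs)}$ on $I_s$. If $q(s)=0$, choose it on $I_s$ so that $R_s(\bs^i,\be)=0$ for all $i$, which is possible as $N_s>n$. Then $a^i=R(\bs^i,\be)=\sqrt q+O(1/n)$, and this remains true when $\be$ is replaced by a nearest point of $\Net$. Since $|q|<1$, \eqref{eq:polar} now yields $R(\bt^i,\bt^j)=O(1/n)$ for $i<j$.
\end{proof}

\subsection{The free energy of the best band}

\begin{lem}\label{lem:band}
Fix $\kappa>0$ and let $\delta=\kappa/n$. With constants that may depend on $\kappa$,
\[
\E\max_{\be\in\Net}\Phi(A_\be(q,\delta))=\E\Es(q)+V(q)+\E F_N(q)+O\Big(\sqrt{\tfrac{\log n}n}\Big)+o(1).
\]
\end{lem}

\begin{proof}
Given $\be\in S_N$, put $m=\sqrt q\,\be$ and define
\begin{align*}
X_\be(\bt)&=H\big(m+\sqrt{1-q}\,\bt\big)-H(m)-\nabla H(m)\cdot\big(\sqrt{1-q}\,\bt\big),\qquad\bt\in\be^\perp,\\
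W_\be&=\frac1{nN}\log\int_{U_\be(\delta)}e^{\sum_{i\leq n}X_\be(\bt^i)}d\mu_\be^{\otimes n}.
\end{align*}
On $A_\be(q,\delta)$ we have $\|\bs^i-m-\sqrt{1-q}\,\bt^i\|=O(\delta)$ and $\|\sum_i\bt^i\|^2\leq n+n^2\delta=O(n)$. By \eqref{eq:Lip}, on this set
\[
\sum_{i\leq n}H(\bs^i)=nH(m)+\sum_{i\leq n}X_\be(\bt^i)+O(NL\sqrt n).
\]
By \eqref{eq:density}, $\frac1N\log\mu\{|a-\sqrt q|<\delta\}=V(q)+O(\delta)+o(1)$. Integrating separately over the $a^i$ and the $\bt^i$, we obtain, uniformly in $\be$,
\begin{equation}\label{eq:local}
\Phi(A_\be(q,\delta))=\frac1NH(\sqrt q\,\be)+V(q)+W_\be+O\Big(\frac{1+L}{\sqrt n}\Big)+o(1).
\end{equation}
The maximum over $\Net$ of the first term on the right is $\Es(q)+O(L/n)$. It remains to show that $W_\be$ is close to $\E F_N(q)$ simultaneously for all $\be\in\Net$.

\emph{The law of $X_\be$.} For $\bt,\bt'\in\be^\perp$ and $u,v\in[-1,1]$, \eqref{eq:cov} gives
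\[
\E H\big(m+u\sqrt{1-q}\,\bt\big)H\big(m+v\sqrt{1-q}\,\bt'\big)=h(uv),
\]
where $h(z)=N\xi\big(q+z(1-q)R(\bt,\bt')\big)$. Applying the functional $f\mapsto f(1)-f(0)-f'(0)$ in $u$ and then in $v$, we find
\begin{equation}\label{eq:Xcov}
\E X_\be(\bt)X_\be(\bt')=h(1)-h(0)-h'(0)=N\xi_q(R(\bt,\bt')).
\end{equation}
Thus $X_\be$ has the law of the restriction of $H^q$ to $\be^\perp$.

\emph{Fluctuations of $W_\be$.} By \eqref{eq:Xcov}, the variance of $\sum_iX_\be(\bt^i)$ on $U_\be(\delta)$ is at most $N\xi_q(1)(n+n^2\delta^2)=O(nN)$. So $W_\be$ is $O(1/\sqrt{nN})$-Lipschitz in $J$. Since $\Net$ has at most $(3n)^N$ points, \eqref{eq:conc} gives
\begin{equation}\label{eq:fluct}
\E\max_{\be\in\Net}|W_\be-\E W_\be|=O\Big(\sqrt{\tfrac{\log n}n}\Big).
\end{equation}

\emph{The mean of $W_\be$.} Apply \eqref{eq:local} to the Hamiltonian $H^q$ at overlap $0$, with the same $\delta$. Both $H^q$ and its gradient vanish at the origin, so the role of $X_\be$ is played by the restriction of $H^q$ to $\be^\perp$, which has the same law. Taking expectations and using \eqref{eq:Phi},
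\[
\E F_N(q)+\frac1{nN}\E\log(G^q)^{\otimes n}\big(A_\be(0,\delta)\big)=\E W_\be+O(1/\sqrt n)+o(1).
\]
By \eqref{eq:polar}, $A_\be(0,\delta)$ contains the event of Proposition \ref{prop:orth} with $\bs^0=\be$ and $\epsilon=\delta/3$. So the second term on the left, which does not depend on $\be$, is $o(1)$. Hence $\E W_\be=\E F_N(q)+O(1/\sqrt n)+o(1)$. Together with \eqref{eq:local} and \eqref{eq:fluct}, this proves the lemma.
\end{proof}

By Lemma \ref{lem:cover},
\[
\max_{\be\in\Net}\Phi\big(A_\be(q,\tfrac1{3n})\big)\leq\Phi(Q_n(q))\leq\max_{\be\in\Net}\Phi\big(A_\be(q,\tfrac Kn)\big)+\frac{\log(3n)}n .
\]
Take expectations and apply Lemma \ref{lem:band} with $\kappa=\frac13$ and $\kappa=K$. Since $\E\Phi(Q_n(q))=\E F_N-\I_N(q,n)$, Theorem \ref{thm:cost} follows.\qed

\section{TAP representation and Onsager correction: proof of Theorems \ref{thm:TAP} and \ref{thm:Onsager}}\label{sec:main}

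\begin{proof}[Proof of Theorem \ref{thm:TAP}]
Since $\I_N(q,n)\geq0$, letting $n\to\infty$ in Theorem \ref{thm:cost} gives $\liminf_N\D_N(q)\geq0$. If $q$ is multi-samplable, then $\I_N(q,n)\to0$ for each $n$ by Lemma \ref{lem:aq}, and so $\D_N(q)\to0$ by Theorem \ref{thm:cost}.

Conversely, suppose that $\D_N(q)\to0$, and let $A$ be the event in \eqref{eq:ms} for given $n$ and $\epsilon$. For $k\geq1/\epsilon$, splitting $kn$ replicas into $k$ groups shows that $G^{\otimes kn}(Q_{kn}(q))\leq G^{\otimes n}(A)^k$. Therefore
\[
0\geq\frac1{nN}\log\E G^{\otimes n}(A)\geq\frac1{nN}\E\log G^{\otimes n}(A)\geq-\I_N(q,kn).
\]
By Theorem \ref{thm:cost}, $\limsup_N\I_N(q,kn)\to0$ as $k\to\infty$, and \eqref{eq:ms} follows.
\end{proof}

The remainder of the section concerns Theorem \ref{thm:Onsager}, which rests on three lemmas. A superscript $q$ indicates a quantity defined with $\xi_q$ in place of $\xi$. We call a sequence \emph{exponentially small} if it is at most $e^{-cN}$ for some $c>0$ and all large $N$.

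\begin{lem}\label{lem:nest}
Let $q,r\in[0,1)^\Sp$ and $\hat q=q+(1-q)r$. Then $\D_N(\hat q)\leq\D_N(q)+\D_N^q(r)+o(1)$.
\end{lem}

\begin{lem}\label{lem:RS}
Suppose that $\liminf_N\D_N(r)>0$ for every nonzero $r\in[0,1)^\Sp$. Then, for all $s\in\Sp$ and $\theta\in(0,1)$, the sequence $\E\sup_{\bp\in S_N}G\{|R_s(\bs,\bp)|\geq\theta\}$ is exponentially small.
\end{lem}

\begin{lem}\label{lem:LSI}
For every mixture and every $N$,
\[
0\leq\tfrac12\xi(1)-\E F_N\leq\tfrac12\E\big\langle\xi(R(\bs^1,\bs^2))\big\rangle .
\]
\end{lem}

The last bound is the tangent line inequality that one would get from concavity of the mean free energy of $t\xi$ in $t$. Concavity in the covariance for finite systems with a transitive symmetry can be found in \cite[Section 5.2]{CHI}. We will prove the bound directly.

\begin{proof}[Proof of Theorem \ref{thm:Onsager}]
Let $r\in[0,1)^\Sp$ be nonzero. By maximality, $\hat q=q+(1-q)r$ is not multi-samplable. By Theorem \ref{thm:TAP} and the convergence assumption, $\D_N(\hat q)$ has a positive limit, whereas $\D_N(q)\to0$. Lemma \ref{lem:nest} then gives $\liminf_N\D_N^q(r)>0$. So Lemma \ref{lem:RS} applies to $\xi_q$ and yields \eqref{eq:RS}. In particular, the overlap of two samples from $G^q$ tends to $0$ in probability, and Lemma \ref{lem:LSI} for $\xi_q$ gives \eqref{eq:Onsager}.
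\end{proof}

\subsection{Proof of Lemma \ref{lem:nest}}

We have $V(\hat q)=V(q)+V(r)$, and $(\xi_q)_r=\xi_{\hat q}$ by \eqref{eq:xiq}. The claim is therefore equivalent to
\begin{equation}\label{eq:GS}
\E\Es(\hat q)\geq\E\Es(q)+\E\Es^q(r)+o(1).
\end{equation}
We obtain this as the zero temperature limit of Theorem \ref{thm:TAP}. By \eqref{eq:Lip}, $|\Es(a)-\Es(b)|\leq L|\sqrt a-\sqrt b|$ for $a,b\in[0,1]^\Sp$, and likewise for $\Es^q$. We may thus assume that all entries of $r$ are positive, so that $u=q/\hat q\in[0,1)^\Sp$.

For $\beta\geq1$, consider the mixture $\zeta(x)=\beta^2\xi(\hat qx)$, for which $\zeta_u(x)=\beta^2\xi_q(rx)$. The Hamiltonians of $\zeta$ and $\zeta_u$ are distributed as $\beta H(\sqrt{\hat q}\,\cdot)$ and $\beta H^q(\sqrt r\,\cdot)$. The free energy of the former is at most $\beta\Es(\hat q)$, so Theorem \ref{thm:TAP} for $\zeta$ at $u$ gives
\[
\beta\E\Es(\hat q)\geq\beta\E\Es(q)+V(u)+\frac1N\E\log\int e^{\beta H^q(\sqrt r\,\bs)}d\mu(\bs)+o(1).
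\]
All balls of radius $1/\beta$ centered in $S_N$ have the same measure $\mu$, which is at least $(3\beta)^{-N}$ by the bound on nets. Restrict the integral to such a ball around a maximizer of the integrand. By \eqref{eq:Lip}, the third term on the right is at least $\beta\E\Es^q(r)-C-\log(3\beta)$, with $C$ independent of $\beta$ and $N$. Dividing by $\beta$, and letting $N\to\infty$ and then $\beta\to\infty$, proves \eqref{eq:GS}.\qed

\subsection{Proof of Lemma \ref{lem:RS}}

We first check that for each nonzero $r\in[-1,1]^\Sp$ there is $n=n(r)\geq2$ for which $\E G^{\otimes n}(Q_n(r))$ is exponentially small. If $r\in[0,1)^\Sp$, this follows from the hypothesis, Theorem \ref{thm:cost} and Lemma \ref{lem:aq}. If $r$ has a negative entry, then $Q_n(r)$ is empty for large $n$, by the computation \eqref{eq:bary}. Finally, suppose that $r(s')=1$ for some $s'$. By Jensen's inequality $\log Z\geq\int Hd\mu$, and the centered Gaussian variable $H(\bs^1)+H(\bs^2)-2\int Hd\mu$ has variance at most $16N\xi(1)$. With \eqref{eq:density}, this gives
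\[
\E G^{\otimes n}(Q_n(r))\leq e^{8N\xi(1)}\mu^{\otimes2}\big\{R_{s'}(\bs^1,\bs^2)>1-\tfrac1n\big\}\leq e^{8N\xi(1)+o(N)}(2/n)^{N_{s'}/2},
\]
which is exponentially small if $n$ is large.

Now cover the compact set $\mathcal K=\{r\in[-1,1]^\Sp:r(s)\geq\theta^2/2\}$ by finitely many boxes $\{x:|x-r_j|<1/n_j\}$, $1\leq j\leq l$, where $r_j\in\mathcal K$ and $n_j=n(r_j)$. Color a pair of configurations with $0$ if its overlap is outside $\mathcal K$, and otherwise with the index of the first box containing its overlap. Fix $n>\max\{2/\theta^2,n_1,\ldots,n_l\}$. By Ramsey's theorem there is $k$, independent of $N$, such that among any $k$ configurations there are $n$ whose pairs all have the same color.

Suppose that $R_s(\bs^i,\bp)\geq\theta$ for some $\bp\in S_N$ and all $i\leq k$. Then this common color is not $0$, since otherwise the barycenter $\bar\bs$ of the $n$ configurations would satisfy
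\[
\theta^2\leq R_s(\bar\bs,\bp)^2\leq R_s(\bar\bs,\bar\bs)\leq\frac1n+\frac{\theta^2}2<\theta^2 .
\]
So for some $j$, some $n_j$ of the $\bs^i$ form a tuple in $Q_{n_j}(r_j)$. A union bound gives
\[
\Big(\sup_{\bp\in S_N}G\{R_s(\bs,\bp)\geq\theta\}\Big)^k\leq2^k\sum_{j\leq l}G^{\otimes n_j}(Q_{n_j}(r_j)).
\]
The right-hand side has exponentially small mean. By Jensen's inequality, so does the supremum. Replacing $\bp$ by $-\bp$ takes care of the absolute value.\qed

\subsection{Proof of Lemma \ref{lem:LSI}}

The first inequality is Jensen's. For the second, by approximation at fixed $N$ we may assume that $\xi$ is a polynomial and use the notation \eqref{eq:phi}. Gaussian integration by parts gives
\begin{equation}\label{eq:IBP}
\E\langle H\rangle=\E\big\langle\|\varphi-\langle\varphi\rangle\|_2^2\big\rangle=N\Big(\xi(1)-\E\big\langle\xi(R(\bs^1,\bs^2))\big\rangle\Big).
\end{equation}
The Gaussian logarithmic Sobolev inequality \cite{Gross} states that a smooth positive function $g$ of $J$ with $\E g=1$ satisfies
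\[
\E[g\log g]\leq\tfrac12\E\big[g\,\|\nabla\log g\|_2^2\big].
\]
By symmetry, it applies to $g=e^{H(\bs)}/Z$ for each fixed $\bs$, and here $\nabla\log g=\varphi(\bs)-\langle\varphi\rangle$. Integrating over $\bs$ with respect to $\mu$, we get
\[
\E\langle H\rangle-\E\log Z\leq\tfrac12\E\big\langle\|\varphi-\langle\varphi\rangle\|_2^2\big\rangle .
\]
By \eqref{eq:IBP}, this is the required inequality.\qed

\section*{Appendix: Lipschitz continuity}

Let $b_k=(\sum_{|p|=k}\Delta_p^2)^{1/2}$. These numbers decay exponentially, because $\xi(1+\epsilon)<\infty$. The two claims about $L$ made in Section \ref{sec:outline} therefore follow from the next lemma, which we prove by the usual net argument.

\begin{lem}
Almost surely, the series \eqref{eq:H} and its gradient converge uniformly on $B_N$. Moreover, \eqref{eq:Lip} holds with $\E L\leq C\sum_kk^2b_k$, where $C$ is an absolute constant.
\end{lem}

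\begin{proof}
Write $H(x)=\sum_kT_k(x,\ldots,x)$ with the multilinear forms
\[
T_k(x^1,\ldots,x^k)=\sqrt N\sum_{i_1,\ldots,i_k}\Delta_{i_1,\ldots,i_k}J_{i_1,\ldots,i_k}x^1_{i_1}\cdots x^k_{i_k},
\]
and let $\|T_k\|$ be the maximum of $|T_k|$ on $B_N^k$. Each $p$ with $|p|=k$ arises from $k!/\prod_sp(s)!$ assignments of species to the $k$ indices, so the variance of $T_k$ on $B_N^k$ is at most $Nb_k^2$.

Let $\Net$ be a $\frac1{2k}$-net of $B_N$ with at most $(6k)^N$ points. Moving the arguments into $\Net$ one at a time shows that $\|T_k\|\leq\max_{\Net^k}|T_k|+\frac12\|T_k\|$. By \eqref{eq:conc},
\[
\E\|T_k\|\leq2\sqrt N\,b_k\sqrt{2\log\big(2(6k)^{kN}\big)}\leq CNkb_k .
\]
On $B_N$, the derivative of $x\mapsto T_k(x,\ldots,x)$ in direction $u$ is bounded by $k\|T_k\|\|u\|$. The lemma follows with $L=\frac1N\sum_kk\|T_k\|$.
\end{proof}

\end{document}
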